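# Minimax Rates for Two-Sample Instrumental Variable Analyses with Heterogeneous Samples of Any Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-sample instrumental variable (TSIV) analysis estimates a causal effect from one sample that records the exposure and another that records the outcome. For a linear model with a fixed number of instruments, Zhao, Wang, Spiller, Bowden and Small (2019) showed that the effect can be estimated consistently even when the instruments are distributed differently in the two samples. We determine the minimax rate in this model, up to constant factors, simultaneously in the two sample sizes, the number $q$ of instruments and their strength. The instruments are Gaussian with unknown covariance matrices that agree up to a constant factor. Sub-Gaussian instruments are allowed when $q$ is a small fraction of the total sample size.

The two samples turn out to play different roles. Let the exposure sample have size $n_a$ and the outcome sample size $n_b\ge n_a$. For instruments of fixed strength and $q\le n_b/2$, the rate $n_a^{-1/2}$ is attainable exactly when $q=O(\max\{\sqrt{n_an_b},\,n_b/\sqrt{n_a}\})$. Past this threshold the rate can fall to $n_a^{-1/4}$, in settings where homogeneous samples would still give $n_a^{-1/2}$. A small outcome sample causes no such loss.

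## 1. Introduction

An instrumental variable analysis does not require the exposure and the outcome to be recorded on the same individuals. Following Angrist and Krueger (1992), it is common to combine an exposure sample $a$ with an outcome sample $b$. Zhao et al. (2019) pointed out that these often come from different populations, especially in Mendelian randomization. Their Proposition 1 states that, in a linear model with a common first stage, a class of TSIV estimators remains consistent under such heterogeneity.

That result holds the number $q$ of instruments fixed, and its estimators are undefined once $q$ exceeds either sample size. Both restrictions matter for molecular exposures. Gene expression, for example, is typically measured in a small cohort and combined with a much larger study of the outcome, using many correlated variants (Gamazon et al., 2015).

This paper finds the best attainable accuracy without restricting the sample sizes or $q$. Write
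$$N=n_a+n_b,\qquad n=\min(n_a,n_b),\qquad m=\max(N-q,0),$$
and let $r^2\le1$ be a lower bound on the exposure variance explained by the instruments. We prove that the minimax error is of order $\rho$, where
$$\rho^2=\min\Big\{1,\;e^2+\min\Big(f,\frac{Nf^2}{n_a}\Big)\Big\},\qquad e^2=\frac{N(q+Nr^2)}{n\,m^2r^4},\qquad f=\frac{q}{m\,r^2\sqrt{n_a}},\tag{1}$$
with $\rho=1$ if $m=0$. The term $e^2$ is symmetric in the two samples. The other term matters only when the exposure sample is the smaller one. Table 1 lists some special cases.

**Table 1.** Minimax error for instruments of fixed strength.

| Sample sizes | Number of instruments | Error |
|---|---|---|
| $n_a\ge n_b$ | $q\le N/2$ | $n_b^{-1/2}$ |
| $n_a\le n_b$ | $q\le N/2$ and $q\lesssim\max(\sqrt{n_aN},N/\sqrt{n_a})$ | $n_a^{-1/2}$ |
| $N^{2/3}\le n_a\le n_b$ | $q=\lfloor N/2\rfloor$ | $\sqrt N/n_a$ |
| $n_a\le N^{2/3}$ | $q=\lfloor N/2\rfloor$ | $n_a^{-1/4}$ |
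| $n_a\asymp n_b$ | any | $\min(1,\sqrt N/m)$ |

After describing the model and earlier work (Section 2), we construct estimators for the case in which the larger sample can fit the instruments on its own (Section 3). We then remove this requirement (Section 4), prove matching lower bounds (Section 5), and discuss the findings (Section 6).

## 2. Background on TSIV analyses

### 2.1 Problem setup

For $k\in\{a,b\}$, let $Z_k\in\mathbb R^{n_k\times q}$ be the matrix of instruments and put $S_k=Z_k^TZ_k$. Stack the two matrices into $Z\in\mathbb R^{N\times q}$. Let $P$ be the projection onto its column space, and $M=I-P$. The coordinate projections of $\mathbb R^N$ onto the samples are $\Pi_a,\Pi_b$, and $P_{aa},P_{ab},M_{aa}$ denote blocks. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1** (Linearity and structural invariance). The samples are independent, the observations within each are i.i.d., and
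$$x=Z_a\gamma+\xi,\qquad y=\beta Z_b\gamma+\eta.$$
The entries of $\xi$ and $\eta$ are independent of the instruments, with mean zero and fourth moments at most 3. Their variances are unknown.

This is the observed part of the linear model of Zhao et al. (2019), and $\beta$ is the causal effect in population $b$.

**Assumption 2** (Bounded heterogeneity). The rows of $Z_k$ are $\mathrm N(0,\Sigma_k)$. The matrices $\Sigma_a,\Sigma_b$ are unknown and positive definite, and $\kappa^{-1}\Sigma_a\preceq\Sigma_b\preceq\kappa\Sigma_a$ for a fixed $\kappa>1$.

**Assumption 3** (Strength). We have $|\beta|\le1$ and $s^2:=\gamma^T\Sigma_a\gamma\ge r^2$, where $r\in(0,1]$.

We assume neither sparsity nor a bound on the condition numbers. Fix $\alpha\in(0,1/4]$. The *minimax error* $R$ is the infimum of all $t$ for which some estimator satisfies $\Pr(|\hat\beta-\beta|>t)\le\alpha$ under every distribution obeying Assumptions 1–3. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$ and $\kappa$.

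We use three standard facts.

* **(F1)** The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001, Theorem II.13). For independent isotropic sub-Gaussian rows this holds for all $k,l$, with $\sqrt l+t$ multiplied by a constant depending on the sub-Gaussian norm (Vershynin, 2018, Theorem 4.6.1).
* **(F2)** If $\zeta$ is a standard Gaussian matrix with $n$ rows and $H\succeq0$, then $\mathbb E\|\zeta H^{1/2}\|\le\sqrt{\operatorname{tr}H}+\sqrt{n\|H\|}$. This is the Chevet–Gordon inequality (Vershynin, 2018, Section 8.7).
* **(F3)** If $F$ is $L$-Lipschitz in Frobenius norm on $SO(N)$ with $N\ge3$, then $\log\mathbb E\exp(F-\mathbb EF)\le CL^2/N$ under Haar measure (Meckes, 2019, Section 5.3).

### 2.2 Literature review

#### 2.2.1 Two-sample estimators with few instruments.

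Inoue and Solon (2010) analyzed two-sample two-stage least squares (TSTSLS), and Zhao et al. (2019) found the optimal weighting under heterogeneity. Kasenally, Guan and Windmeijer (2026) added heteroskedasticity-robust efficient estimation and specification tests. Graham, Carone and Rotnitzky (2024) developed semiparametric efficiency theory for this model. In all of these $q$ is fixed.

#### 2.2.2 Many instruments.

Zhao et al. (2020) and Ye, Shao and Kang (2021) treat many weak, independent instruments using summary data. The closest work to ours is by Matsushita, Okamoto and Otsu, and by Schur et al. (2026). The former correct the bias of TSTSLS when $q$ is proportional to the sample size. The latter give a consistent cross-fold estimator when $q$, $n_a$ and $n_b$ are of the same order and the instrument–exposure covariance is the same in both samples. Heterogeneity of the instruments generally violates that condition. We know of no minimax rate for the heterogeneous problem in this literature.

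#### 2.2.3 Related techniques.

Removing the diagonal of a quadratic form to eliminate noise bias goes back to Angrist, Imbens and Krueger (1999). Trace conditions serve the same purpose in Rao (1971) and Dicker (2014).

Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown design covariance obstructs the estimation of explained variance; see Lu (2026) for linear functionals. As in that literature, our lower bound draws the covariance matrix and the coefficients jointly at random. Our prior reproduces the $g$-prior of Zellner (1986) conditionally on the design. Chamberlain and Imbens (2004) used random first-stage coefficients in the one-sample problem.

## 3. Linear TSIV estimators using many instruments

In this section and the next we construct estimators with error $\lesssim\rho$. If $e$ exceeds a small constant $c_0$, the estimator $0$ suffices. So assume $e\le c_0$, and put
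$$p=\frac nN,\qquad \nu_0=\frac{nm^2}{N^2},\qquad \bar f^{\,2}=\frac{q(q+n)}{n\,m^2r^4}.$$
Then $\bar f\lesssim e$ and $\nu_0\ge c_0^{-2}$. In particular $n\ge c_0^{-2}$ and $m\ge\sqrt N/c_0$. When $n_a\le n_b$,
$$e^2+\min(\bar f,\bar f^{\,2}/p)\lesssim e^2+\min(f,f^2/p),\tag{2}$$
because $\bar f^{\,2}\le2f^2$ if $q\ge n$, and $\bar f^{\,2}/p\le2e^2$ if $q<n$.

A statement holds *with high probability* (w.h.p.) if its failure probability can be made an arbitrarily small constant by choosing the implicit constants suitably and then taking $c_0$ small. Only a bounded number of such statements are combined.

Call the smaller sample 1 and the larger sample 2, with $b$ as sample 1 in a tie. Our estimators are invariant under invertible linear maps of the instruments. We may therefore assume $\Sigma_2=I$ and $\Sigma_1=\operatorname{diag}(\lambda_j)$ with $\lambda_j\in[\kappa^{-1},\kappa]$, so that $|\gamma|\asymp s$.

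### 3.1 Switching between a reverse and a forward ratio

Suppose $n_a<n_b$. We will use a reverse ratio $U_1/U_0$, which is accurate unless $\beta$ is near zero, and a forward ratio $\hat\beta_F$, which is accurate near zero. They will satisfy the following conditions w.h.p.

* **(A)** For some random $D\gtrsim s^2$,
$$|U_0-\beta D|\lesssim sre,\qquad |U_1-\beta U_0|\lesssim|\beta|sre+r^2\bar f.$$
* **(B)** If $e^2\le c_0p$ and $|\beta|\lesssim\sqrt p$, then $|\hat\beta_F-\beta|\lesssim e+\bar f/\sqrt p$.

For a threshold $\theta\ge e$, report $U_1/U_0$ when $|U_0|>\theta r^2$, and a fallback value otherwise. The first bound in (A) gives $|\beta|sr\lesssim|U_0|+r^2e$. Hence
$$|U_0|>\theta r^2\ \Rightarrow\ |U_1/U_0-\beta|\lesssim e+\bar f/\theta,\qquad |U_0|\le\theta r^2\ \Rightarrow\ |\beta|\lesssim\theta.\tag{3}$$

If $\bar f<p$ and $e^2\le c_0p$, take $\theta=\sqrt p$ and the fallback $\hat\beta_F$. The error is then $\lesssim e+\bar f/\sqrt p$, and $\bar f/\sqrt p\le\bar f^{1/2}$.

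Otherwise take $\theta=\max(e,\bar f^{1/2})$ and the fallback $0$. The error is then $\lesssim e+\bar f^{1/2}$, and either $\bar f^{1/2}\le\bar f/\sqrt p$ or $\bar f^{1/2}\lesssim e$.

In both cases (2) shows that the error is $\lesssim\rho$. It remains to construct statistics satisfying (A) and (B).

### 3.2 Estimators based on the regression in the larger sample

Assume $q\le N-3n/2$. The regression in sample 2 then has $d=m-n\ge m/3$ residual degrees of freedom. Write $Z_1=\zeta\Sigma_1^{1/2}$ and define
$$H=\Sigma_1^{1/2}S_2^{-1}\Sigma_1^{1/2},\qquad G=Z_1S_2^{-1}Z_1^T=\zeta H\zeta^T,\qquad \mu=Z_1\gamma,\qquad \delta=\frac{q+n}{m}.$$
Let $u$ be the unit vector along $\Sigma_1^{1/2}\gamma$. W.h.p.,
$$\operatorname{tr}H\lesssim\frac qm,\qquad u^THu\asymp\frac1m,\qquad \|H\|\lesssim\frac N{m^2},\qquad \|G\|\lesssim\delta,\qquad|\mu|^2\asymp ns^2.\tag{4}$$
The first two bounds hold because $w^TS_2^{-1}w\sim1/\chi^2_{d+1}$ for a fixed unit vector $w$. The third follows from (F1), since $\sqrt{n_2}-\sqrt q\ge d/(2\sqrt N)$ is large. The fourth follows from (F2) and $nN/m^2\le\delta$. The last follows from Chebyshev's inequality.

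Markov's inequality and (4) also give
$$\operatorname{tr}G\lesssim nq/m,\qquad\operatorname{tr}H^2\lesssim qN/m^3,\qquad|Hu|^2\lesssim N/m^3.$$

Regress the response in sample 2 on $Z_2$. Let $\hat\sigma^2$ be the unbiased residual variance, and let $\hat w$ be the vector of predictions at the rows of $Z_1$. Its noise part $\hat\varepsilon$ has conditional covariance $\sigma^2G$, where $\sigma^2$ is the noise variance in sample 2. Put $Q=|\hat w|^2-\hat\sigma^2\operatorname{tr}G$, and let $\varepsilon_1$ be the noise vector in sample 1.

Given $Z$, the variables $\mu^T\hat\varepsilon$, $\mu^T\varepsilon_1$ and $\varepsilon_1^T\hat\varepsilon$ have second moments $\lesssim ns^2\delta$, $ns^2$ and $nq/m$, respectively. The variable $|\hat\varepsilon|^2-\hat\sigma^2\operatorname{tr}G$ has second moment $\lesssim\|G\|_F^2+(\operatorname{tr}G)^2/d\lesssim\delta nq/m$. Thus, w.h.p.,
$$|\mu^T\hat\varepsilon|+|\mu^T\varepsilon_1|+|\varepsilon_1^T\hat\varepsilon|\lesssim nsre,\qquad \big||\hat\varepsilon|^2-\hat\sigma^2\operatorname{tr}G\big|\lesssim nr^2\bar f.\tag{5}$$

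**Larger exposure sample.** If $n_a\ge n_b$, then $\hat w=\mu+\hat\varepsilon$. We use $\hat\beta=y^T\hat w/Q$, a bias-corrected TSTSLS estimator of the kind studied by Matsushita, Okamoto and Otsu. By (5), both $y^T\hat w-\beta Q$ and $Q-|\mu|^2$ are $\lesssim nsre\le ns^2e$ in absolute value. Hence $|\hat\beta-\beta|\lesssim e$.

**Smaller exposure sample.** If $n_a<n_b$, then $\hat w=\beta\mu+\hat\varepsilon$ and $\varepsilon_1=\xi$. Set $U_0=x^T\hat w/n$, $U_1=Q/n$ and $D=|\mu|^2/n$. Then
$$n(U_0-\beta D)=\mu^T\hat\varepsilon+\beta\mu^T\xi+\xi^T\hat\varepsilon,$$
$$n(U_1-\beta U_0)=\beta(\mu^T\hat\varepsilon-\beta\mu^T\xi-\xi^T\hat\varepsilon)+|\hat\varepsilon|^2-\hat\sigma^2\operatorname{tr}G.$$
So (5) gives (A).

For (B), let $K$ be $G$ with its diagonal set to zero, and put
$$\hat\beta_F=\frac{x^TK\hat w}{x^TKx}.$$
Write $\zeta_i$ for the rows of $\zeta$ and $s_1^2=\gamma^T\Sigma_1\gamma=s^2$. We have $\mathbb E\mu_i\zeta_i=su$ and $\mathbb E\mu_i^2\zeta_i\zeta_i^T\preceq Cs^2I$. Conditionally on $H$, it follows that
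$$\mathbb E\|K\|_F^2\le n^2\operatorname{tr}H^2,\qquad \mathbb E|K\mu|^2\lesssim s^2(n^2\operatorname{tr}H^2+n^3|Hu|^2).$$
Also conditionally on $H$, the U-statistic $\mu^TK\mu$ has mean $n(n-1)s^2u^THu$. By Hoeffding's decomposition, its variance is $\lesssim s^4(n^2\operatorname{tr}H^2+n^3|Hu|^2)$.

Define
$$D_F=\frac{s^2n^2}{m},\qquad \chi^2=\frac{N(q+nr^2)}{mn^2r^4}\le\frac{e^2}p.$$
The preceding bounds show that, w.h.p., $\|K\|_F^2+|K\mu|^2\lesssim\chi^2D_F^2$, and that $\mu^TK\mu$ is within $C\chi D_F$ of a quantity of order $D_F$.

Given $Z$, the difference $x^TKx-\mu^TK\mu$ has second moment $\lesssim\|K\|_F^2+|K\mu|^2$. So $x^TKx\gtrsim D_F$ when $e^2\le c_0p$. The numerator of $\hat\beta_F-\beta$ is $x^TK(\hat\varepsilon-\beta\xi)$, whose conditional second moment is $\lesssim(\delta+\beta^2)\chi^2D_F^2$. If $\beta^2\lesssim p\le\delta$, we obtain
$$|\hat\beta_F-\beta|^2\lesssim\delta\chi^2\lesssim\bar f^{\,2}/p+e^2,$$
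which is (B).

Normality was used only for (4) and for the fourth-moment bound on $\zeta_i$. Suppose instead that the vectors $\Sigma_k^{-1/2}z$ are centered and sub-Gaussian with bounded norm, and that $q\le c_1N$ for a small constant $c_1\le1/4$. Then (F1) shows that the eigenvalues of $H$ are of order $1/N$ and that $\|\zeta\|^2\lesssim n+q$. This gives (4) again, and the moment bound is immediate. We have proved the following.

**Proposition 1.** *Under Assumptions 1–3, if $q\le N-3n/2$, then $R\lesssim\rho$. If $q\le c_1N$, the bound also holds for sub-Gaussian instruments. In that case $c_1$ and the constants also depend on the sub-Gaussian norm.*

## 4. Relaxing the size requirement on the larger sample

Now let $N-3n/2<q<N$, so that $q$ may exceed both sample sizes. Here
$$q>N/4,\qquad m<3n/2,\qquad e\asymp\bar f\asymp\frac1{r^2\sqrt{\nu_0}}.$$

### 4.1 Estimators based on the pooled design

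Pad $x,y,\xi,\eta$ with zeros to obtain vectors $\tilde x,\tilde y,\tilde\xi,\tilde\eta$ in $\mathbb R^N$. Put $h=M\Pi_aZ\gamma$. Since $MZ=0$,
$$M\tilde x=h+M\tilde\xi,\qquad -M\tilde y=\beta h-M\tilde\eta.$$
For each sample $k$, define
$$B_k=t_kM-M\Pi_kM,\qquad t_k=\|M_{kk}\|_F^2/\operatorname{tr}M_{kk}.$$
Then $\operatorname{tr}(\Pi_kB_k)=0$, so the quadratic form of $B_k$ in the noise of sample $k$ has mean zero. Section 4.2 shows that, w.h.p.,
$$\begin{gathered}\|\Pi_1M\|^2\lesssim p,\qquad\|B_k\|_F^2\lesssim\nu_0,\qquad|B_kh|^2\lesssim s^2p\nu_0,\\ h^TB_1h\gtrsim s^2p\nu_0,\qquad h^TB_2h\gtrsim s^2\nu_0.\end{gathered}\tag{6}$$

Set $\hat\beta_F=-\tilde x^TB_a\tilde y/\tilde x^TB_a\tilde x$. Then
$$\hat\beta_F-\beta=-\frac{(h+\tilde\xi)^TB_a(\tilde\eta+\beta\tilde\xi)}{h^TB_ah+2h^TB_a\tilde\xi+\tilde\xi^TB_a\tilde\xi}.$$

If $n_a\ge n_b$, then $B_a=B_2$. By (6) and Chebyshev's inequality, every term involving noise is $\lesssim(1+s)\sqrt{\nu_0}$, while $h^TB_ah\gtrsim s^2\nu_0$. The error of $\hat\beta_F$ is therefore $\lesssim e$.

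If $n_a<n_b$, then $B_a=B_1$, and each occurrence of $\tilde\xi$ gains a factor $\|\Pi_1M\|\lesssim\sqrt p$. The numerator is $\lesssim(1+s)\sqrt{p\nu_0}$. The noise in the denominator is $\lesssim(1+s)p\sqrt{\nu_0}$, against a signal $\gtrsim s^2p\nu_0$. The error is $\lesssim e/\sqrt p\asymp\bar f/\sqrt p$, which gives (B).

For (A), take
$$U_0=-\tilde x^TB_b\tilde y/\nu_0,\qquad U_1=\tilde y^TB_b\tilde y/\nu_0,\qquad D=h^TB_bh/\nu_0.$$
Then $\nu_0U_0=(h+\tilde\xi)^TB_b(\beta h-\tilde\eta)$ and $\nu_0(U_1-\beta U_0)=-(\beta h-\tilde\eta)^TB_b(\tilde\eta+\beta\tilde\xi)$. By (6),
$$|U_0-\beta D|\lesssim(1+s)/\sqrt{\nu_0}\lesssim sre,\qquad |U_1-\beta U_0|\lesssim(1+|\beta|s)/\sqrt{\nu_0}\lesssim r^2\bar f+|\beta|sre.$$
This is (A).

### 4.2 Proof of the design bounds (6)

Regard $A=M\Pi_1M$ as an operator on the $m$-dimensional range of $M$. Put $\bar a=\operatorname{tr}A/m$ and $\nu=\|A-\bar aM\|_F^2$. Direct calculation gives
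$$B_1=-(A-\bar aM)+\frac{\nu}{m\bar a}M,\qquad B_2=(A-\bar aM)+\frac{\nu}{m(1-\bar a)}M.\tag{7}$$

**Step 1: the size of $A$.** Suppose first that $\Sigma_1=\Sigma_2$. The column space of $Z$ is then uniformly distributed, so
$$M_{kk}\overset d=(W+W')^{-1/2}W'(W+W')^{-1/2},\tag{8}$$
where $W,W'$ are independent $n_k\times n_k$ standard Wishart matrices with $q$ and $m$ degrees of freedom. By (F1) and chi-squared tail bounds, with probability at least $1-C\exp(-cm)$,
$$\operatorname{tr}M_{kk}\gtrsim n_km/N\quad(k=1,2),\qquad\|M_{11}\|\lesssim(n+m)/N.$$

In general,
$$M_{11}=\lim_{\epsilon\downarrow0}\{I+Z_1(S_2+\epsilon I)^{-1}Z_1^T\}^{-1}.$$
By the min–max principle, the ordered eigenvalues of $\Sigma_1^{1/2}(S_2+\epsilon I)^{-1}\Sigma_1^{1/2}$ are within a factor $\kappa$ of those of $(S_2+\epsilon I)^{-1}$. Rotation invariance of $Z_1\Sigma_1^{-1/2}$ then shows that the trace and the norm of $M_{11}$ lie stochastically between $\kappa^{-1}$ and $\kappa$ times their homogeneous counterparts. Exchanging the samples gives the same conclusion for $M_{22}$. Hence, with the same form of probability bound,
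$$\|A\|\lesssim p,\qquad\bar a\asymp p,\qquad1-\bar a\asymp1.\tag{9}$$
On this event $\nu\lesssim mp^2$, so (7) gives $\|B_k\|\lesssim p$ and $\|B_k\|_F^2\lesssim\nu$.

**Step 2: removing one or two columns.** Let $J$ be a set of one or two column indices. Primes denote quantities computed without these columns, so $M'$ has rank $m'=m+|J|$. For $j\in J$, let $Z_j$ be the $j$th column and put
$$w_j=M'Z_j,\qquad h_j=M\Pi_1Z_j,\qquad h_j^*=M'(\Pi_1-\phi_jI)Z_j,\qquad\phi_j=\frac{\lambda_j\bar a'}{\lambda_j\bar a'+1-\bar a'}.$$
Given the columns outside $J$, the pairs $(w_j,h_j^*)$, $j\in J$, are independent centered Gaussian vectors with
$$\begin{aligned}\operatorname{Cov}(w_j)&=\lambda_jA'+(M'-A'),\\ \operatorname{Cov}(h^*_j)&=\lambda_j(1-\phi_j)^2A'+\phi_j^2(M'-A'),\\ \operatorname{Cov}(w_j,h_j^*)&=\lambda_j(1-\phi_j)A'-\phi_j(M'-A').\end{aligned}$$
The choice of $\phi_j$ makes the trace of the last matrix zero.

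Let $\mathcal G$ be the event that (9) holds for $A$ and for every $A'$, and that for every $J$ the Gram matrix of $(w_j)_{j\in J}$ is $\succeq\{m/(2\kappa)\}I$. By Step 1 and (F1), $\Pr(\mathcal G^c)\le CN^2\exp(-cm)$. This is at most $1/N$, because $m\ge\sqrt N$ and $N$ is large. On $\mathcal G$ we have $\phi_j\asymp p$, $1-\phi_j\asymp1$ and $\operatorname{Cov}(h_j^*)\preceq CpI$.

Write $X=O(b)$ if, given the columns outside $J$, the $L^\ell$ norm of $X1_{\mathcal G}$ is $\lesssim b$ for each fixed $\ell$. We use the usual moment bounds for centered jointly Gaussian vectors $X,Y$ with covariances at most $v_1I$ and $v_2I$. For a fixed matrix $F$, they are
$$|FX|=O(\sqrt{v_1}\|F\|_F),\qquad X^TFY-\mathbb EX^TFY=O(\sqrt{v_1v_2}\|F\|_F).$$

For $j,l\in J$ these give $w_l^Th_j^*=O(\sqrt{mp})$. Now $M'-M$ projects onto the span of the $w_l$, and $h_j=Mh_j^*$. Therefore
$$|h_j-h_j^*|=O(\sqrt p).$$

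The operator $A$ is a compression of $A'$ of codimension at most two. By interlacing, $\operatorname{tr}A'-\operatorname{tr}A$ lies in $[0,2\|A'\|]$ and $\operatorname{tr}A'^2-\operatorname{tr}A^2$ lies in $[0,2\|A'\|^2]$. Consequently $|\nu-\nu'|\le C$ always, and $|t_k-t_k'|\lesssim p/m$ on $\mathcal G$.

We can thus replace $B_k$ by $B_k'$, then $h_j$ by $h_j^*$, and finally the Gaussian bilinear form by its mean. This gives
$$h_j^TB_kh_l=1_{\{j=l\}}b_{kj}\nu'+O\{p(1+\sqrt{\nu'})\},\qquad|B_kh_j|=O\{\sqrt p\,(1+\sqrt{\nu'})\},\tag{10}$$
where
$$b_{1j}=\phi_j^2/\bar a'\asymp p,\qquad b_{2j}=\lambda_j(1-\phi_j)^2/(1-\bar a')\asymp1.$$
The means use two consequences of (7). First, $\operatorname{tr}(B_1'A')=\operatorname{tr}\{B_2'(M'-A')\}=0$. Second, $\operatorname{tr}B_1'=\nu'/\bar a'$ and $\operatorname{tr}B_2'=\nu'/(1-\bar a')$.

**Step 3: the size of $\nu$.** Take $J=\{j\}$. The $j$th row of $(Z^TZ)^{-1}Z^T$ is $w_j^T/|w_j|^2$. Therefore
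$$m\bar a(1-\bar a)-\nu=\operatorname{tr}(A-A^2)=\operatorname{tr}(P\Pi_1M\Pi_1)=\sum_{j=1}^q\frac{w_j^T\Pi_1h_j}{|w_j|^2}.$$
Put $E'=A'-\bar a'M'$. Since $w_j\perp h_j$ and $h_j=h_j^*-w_j(w_j^Th_j^*)/|w_j|^2$,
$$w_j^T\Pi_1h_j=w_j^TE'h_j^*-\frac{(w_j^TE'w_j)(w_j^Th_j^*)}{|w_j|^2}=\{\lambda_j(1-\phi_j)+\phi_j\}\nu'+O(\sqrt{\nu'}).$$
Here we used $w_j^TE'w_j=O(\sqrt{m\nu'})$. In addition, $\nu'\le m'$ and
$$|w_j|^{-2}=\{m'(\lambda_j\bar a'+1-\bar a')\}^{-1}+O(m^{-3/2}).$$
So the $j$th summand is $\omega_j\nu/m+O\{(1+\sqrt{\nu'})/m\}$ for some $\omega_j\asymp1$. Solving for $\nu$ gives, on $\mathcal G$,
$$\nu=\frac{m^2\bar a(1-\bar a)-q\mathcal E}{m+\sum_j\omega_j},\qquad\mathbb E(\mathcal E^21_{\mathcal G})\lesssim1+\mathbb E\nu.$$
The denominator is of order $N$, and $m^2\bar a(1-\bar a)/N\asymp\nu_0$. Taking expectations gives $\mathbb E\nu\lesssim\nu_0+1+\sqrt{\mathbb E\nu}$, so $\mathbb E\nu\lesssim\nu_0$. Since $\nu_0$ is large, Chebyshev's inequality now gives $\nu\asymp\nu_0$ w.h.p.

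**Step 4: summing over columns.** We have $h=\pm\sum_j\gamma_jh_j$. Changing the sign of column $j$ preserves the law of $Z$. It leaves $M$, $B_k$ and $\mathcal G$ unchanged and changes the sign of $h_j$ only. So the variables $h_j^TB_kh_l1_{\mathcal G}$ for distinct pairs $j<l$ are orthogonal in $L^2$, as are the vectors $B_kh_j1_{\mathcal G}$.

By (10), it follows that $\mathbb E(|B_kh|^21_{\mathcal G})\lesssim s^2p\nu_0$. It also follows that, on $\mathcal G$,
$$h^TB_kh\ge\sum_j\gamma_j^2b_{kj}(\nu-C)-\mathcal E_k,\qquad\mathbb E(\mathcal E_k^21_{\mathcal G})\lesssim s^4p^2\nu_0.$$
Together with Steps 1 and 3, this proves (6). Combining Section 4.1 with the rule of Section 3.1, we obtain the following.

**Proposition 2.** *Under Assumptions 1–3, if $N-3n/2<q<N$, then $R\lesssim\rho$.*

## 5. Lower bounds using heterogeneous samples

We use Le Cam's method. Suppose two priors fix the effect at values $\Delta$ apart, and each gives probability at least $0.95$ to the model. If the two mixture distributions of the data are within $1/4$ in total variation, then $R\ge\Delta/2$. Otherwise an estimator would give a test whose error probabilities sum to at most $0.6$.

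All noise below is Gaussian, with variance in $[1/4,1]$.

First take $\Sigma_a=\Sigma_b=I$ and $|\gamma|=r$, and move $\beta$ from $1$ to $1-\Delta$. Hold $\gamma$ fixed if $n_b\le n_a$, and hold $\beta\gamma$ fixed otherwise. The Kullback–Leibler (KL) divergence is $\lesssim nr^2\Delta^2$, so
$$R^2\gtrsim\min\{1,1/(nr^2)\}.\tag{11}$$
This already proves $R\gtrsim\rho$ if $N$ is bounded or $q<20$.

Adding independent instruments with zero coefficients cannot decrease $R$, and $\rho=1$ at $q=N-1$. We may therefore assume that $N$ is large and $20\le q<N$.

### 5.1 A family of priors

Let $0\le\tau\le c_2N/\max(q,n_a)$, where $c_2$ is a small constant, and put $t=1+\tau$. Draw $\psi\in\mathbb R^q$ from the density proportional to
$$(1+t|\psi|^2)^{-n_a/2}(1+|\psi|^2)^{-n_b/2},$$
which is integrable because $q<N$. Set
$$\Sigma_a^{-1}=I+t\psi\psi^T,\qquad\Sigma_b^{-1}=I+\psi\psi^T,\qquad\gamma=\sqrt{g'}\,\psi,\qquad g'\ge g:=24Nr^2/q.$$

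**The prior is concentrated on the model.** When $\tau=0$, the variable $|\psi|^2/(1+|\psi|^2)$ is $\mathrm{Beta}(q/2,m/2)$. For $\tau>0$ it is stochastically smaller, by monotonicity of the likelihood ratio. So it is at most $100q/N$ with probability at least $0.99$. On that event, for small $c_2$,
$$\Sigma_a\preceq\Sigma_b\preceq(1+100\tau q/N)\Sigma_a\preceq\kappa\Sigma_a.$$

Next, the log-density of $\log|\psi|^2$ has derivative at least $\{q-(N+\tau n_a)|\psi|^2\}/2$. This is at least $q/4$ when $|\psi|^2\le q/(4N)$. Shifting $\log|\psi|^2$ by one unit gives
$$\Pr\{|\psi|^2<q/(12N)\}\le\exp(-q/4)<0.01.$$
Outside this event, $s^2=g'|\psi|^2/(1+t|\psi|^2)\ge r^2$.

**The law of the responses.** Put $T=t\Pi_a+\Pi_b$ and $D_\beta=\Pi_a+\beta\Pi_b$. The prior cancels the determinants in the Gaussian likelihood. The joint density of $(\psi,Z)$ is therefore proportional to
$$\exp(-\|Z\|_F^2/2-\psi^TZ^TTZ\psi/2).$$
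Given $Z$, the vector $(x,y)$ is centered Gaussian with covariance
$$\Omega=\sigma_a^2\Pi_a+\sigma_b^2\Pi_b+g'D_\beta Z(Z^TTZ)^{-1}Z^TD_\beta.\tag{12}$$
For two such matrices, both $\succeq I/4$, the KL divergence between the conditional laws is at most $8\|\Omega-\Omega'\|_F^2$.

**The law of the design.** When $\tau=0$, the column space of $Z$ is uniformly distributed. The density of $Z$ at $\tau$, relative to that at $0$, is proportional to $\exp(F)$, where
$$F=-\tfrac12\log\det(I+\tau P_{aa}).$$
Write $P_{aa}=VV^T$, with $V$ an $n_a\times q$ block of a Haar matrix. The gradient of $F$ in $V$ is $-\tau(I+\tau VV^T)^{-1}V$, whose squared Frobenius norm is at most $n_a\tau/4$. By (F3), the KL divergence between the two laws of $Z$ is
$$\log\mathbb E\exp(F-\mathbb EF)\lesssim\tau n_a/N\le c_2.$$

It thus suffices to make $\|\Omega-\Omega'\|_F$ a small constant with probability at least $0.9$ under the uniform distribution of the column space. The reference prior will always have $\tau=0$, $g'=g$, $\sigma_a^2=\sigma_b^2=1/2$ and some effect $\beta_0\in(0,1]$. Denote its matrix (12) by $\Omega_0$.

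### 5.2 The symmetric term

**The case $q<N/2$.** If $q\le Nr^2$, then $e^2\asymp1/(nr^2)$ and (11) applies. Otherwise $g\le24$. Take $\beta_0=1$. For the alternative, take $\tau=0$ and $\beta=1-\Delta$, with $g'=g$ if $n_b\le n_a$ and $g'=g/\beta^2$ otherwise.

Only the rows and columns of the smaller sample change in (12). Hence $\|\Omega-\Omega_0\|_F\lesssim g\Delta\|\Pi_1P\|_F$, and $\mathbb E\|\Pi_1P\|_F^2=qn/N$. We may take $\Delta^2=c\min\{1,q/(Nnr^4)\}$, which is of order $\min(1,e^2)$.

**The case $q\ge N/2$.** Now $g\asymp r^2$. Let the columns of $U\in\mathbb R^{N\times m}$ be an orthonormal basis of the range of $M$. Put $\pi=n_a/N$ and $E=U^T(\Pi_a-\pi I)U$. The matrices $T^{1/2}Z$ and $T^{-1/2}U$ span orthogonal complements, so
$$Z(Z^TTZ)^{-1}Z^T=T^{-1}-T^{-1}U(U^TT^{-1}U)^{-1}U^TT^{-1}.$$
Moreover $U^TT^{-1}U=d_t(I-\tau'E)$, where $d_t=1-\pi\tau/t$ and $\tau'=\tau/(td_t)\le\tau$. For the alternative, choose
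$$\beta=\beta_0/t,\qquad g'=gt^2d_t,\qquad\sigma_a^2=\tfrac12+g(1-td_t),\qquad\sigma_b^2=\tfrac12+g\beta_0^2(1-d_t).$$
For small $\tau$ these values are admissible. Substitution in (12) gives
$$\Omega-\Omega_0=-gD_{\beta_0}U\{(I-\tau'E)^{-1}-I\}U^TD_{\beta_0}.$$

The matrix $\Pi_a-\pi I$ has trace zero and squared Frobenius norm at most $n$. By the fourth moments of the uniform distribution on the sphere, the diagonal entries of $E$ have second moments at most $2n/\{N(N+2)\}$. The off-diagonal entries have second moments at most $n/\{(N-1)(N+2)\}$. Hence $\mathbb E\|E\|_F^2\le2\nu_0$, and with probability at least $0.99$,
$$\|\Omega-\Omega_0\|_F\lesssim r^2\tau\sqrt{\nu_0}\,\|D_{\beta_0}U\|^2.\tag{13}$$
Take $\beta_0=1$ and $\tau=c\min\{1,1/(r^2\sqrt{\nu_0})\}$. This gives $R\gtrsim\min(1,e)$.

### 5.3 The term caused by a small exposure sample

If $n_a\ge n_b$ or $q\le n_a$, then $Nf^2/n_a\lesssim e^2$ and nothing remains to prove. So assume $n_a<n_b$ and $q>n_a$. We may also assume $f\le1$, since $e\ge f$. Choose
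$$\beta_0^2=\max(p,f),\qquad\epsilon=cf/\beta_0^2\le c.$$
We will move the effect to $\beta_0/(1+\epsilon)$. The squared separation is then of order
$$\beta_0^2\epsilon^2=c^2\min(f,f^2/p),$$
as required.

**The case $m\le n_a$.** Then $q\ge N/2$ and $r^2\sqrt{\nu_0}\asymp1/f$. By (8) and (F1), $\|M_{aa}\|\lesssim p$ with probability at least $0.99$. On this event $\|D_{\beta_0}U\|^2\lesssim p+\beta_0^2$. With $\tau=\epsilon$, the right side of (13) is $\lesssim\epsilon(p+\beta_0^2)/f\le2c$.

**The case $m>n_a$.** Put $p_0=q/N$ and choose
$$\tau=\epsilon/p_0,\qquad\beta=\frac{\beta_0}{1+\epsilon},\qquad g'=g(1+\epsilon)^2,\qquad\sigma_a^2=\tfrac12-gp_0\epsilon,\qquad\sigma_b^2=\tfrac12.$$
These values are admissible for small $c$, because $gp_0=24r^2$.

Let $\Theta=P_{aa}-p_0I$ and $\Lambda=(I+\tau P_{aa})^{-1}$. By the Woodbury formula, the $aa$, $ab$ and $bb$ blocks of $Z(Z^TTZ)^{-1}Z^T$ are
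$$P_{aa}\Lambda,\qquad\Lambda P_{ab},\qquad P_{bb}-\tau P_{ba}\Lambda P_{ab}.$$
We also have $(1+\epsilon)\Lambda=I-\tau\Theta\Lambda$ and $(1+\epsilon)P_{aa}\Lambda=p_0I+\Theta\Lambda$. Substituting in (12) gives the exact identity
$$\Omega-\Omega_0=-g\tau\,L\Lambda L^T,\qquad L=\begin{pmatrix}\Theta\\ \beta_0P_{ba}\end{pmatrix}.\tag{14}$$

Put $\omega=qm/N^2$. Since $n_a\le\min(q,m)$, we have $p\le2\omega$. In the representation (8),
$$\Theta=(W+W')^{-1/2}\Big\{\frac mN(W-qI)-\frac qN(W'-mI)\Big\}(W+W')^{-1/2}.$$
By (F1), with probability at least $0.99$,
$$W+W'\succeq cNI,\qquad\|W-qI\|\lesssim\sqrt{qn_a},\qquad\|W'-mI\|\lesssim\sqrt{mn_a}.$$
Hence $\|\Theta\|^2\lesssim p\omega$. Also $\|P_{ab}\|^2=\|P_{aa}(I-P_{aa})\|\lesssim\omega+\|\Theta\|\lesssim\omega$.

The matrix in (14) has rank at most $n_a$, and $0\preceq\Lambda\preceq I$. Therefore
$$\|\Omega-\Omega_0\|_F\lesssim g\tau\sqrt{n_a}\,\omega(p+\beta_0^2)\asymp\epsilon(p+\beta_0^2)/f\le2c.$$
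Taking $c$ small finishes the argument. We have proved the following.

**Proposition 3.** *For every $\kappa>1$, we have $R\gtrsim\rho$. This holds even if the noise is known to be Gaussian.*

For $q\ge N$ the estimator $0$ has error at most $1=\rho$. The three propositions therefore give our main result.

**Theorem 1.** *Fix $\kappa>1$ and $\alpha\in(0,1/4]$. Under Assumptions 1–3, for all $n_a,n_b,q\ge1$ and $r\in(0,1]$,*
$$R^2\asymp\min\left\{1,\ \frac{N(q+Nr^2)}{n\,m^2r^4}+\min\left(\frac{q}{m\,r^2\sqrt{n_a}},\ \frac{Nq^2}{n_a^2\,m^2r^4}\right)\right\},$$
*where the right side is $1$ if $m=0$. For $q\le c_1N$, the same rate holds over sub-Gaussian instruments with a common bound on the norm that admits the Gaussian case.*

**Remark 1** (Consistency). Since $f\le e$, uniformly consistent estimation is possible if and only if $e\to0$. For fixed $r$, this means $(N-q)\sqrt n/N\to\infty$. It is a necessary and sufficient version of Proposition 1 of Zhao et al. (2019), and it allows $q$ to exceed both sample sizes.

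**Remark 2** (The parametric rate). Let $r$ be fixed and $n\to\infty$. If $n_a\ge n_b$, then $R\asymp n^{-1/2}$ if and only if $q/N$ stays bounded below one. If $n_a\le n_b$, we need in addition
$$q\lesssim\max\{\sqrt{n_aN},\,N/\sqrt{n_a}\}.$$
For example, when $n_a=\sqrt N$, the parametric rate is lost once $q\gg N^{3/4}$.

**Remark 3** (Heterogeneity causes the loss). Let $n_a\le\sqrt N$, $q=\lfloor N/2\rfloor$ and $s\asymp r\asymp1$. The priors of Section 5.1 have bounded $s$ on the event considered there, so the minimax error is $n_a^{-1/4}$.

Suppose instead that $\Sigma_a=\Sigma_b$. In Section 3.2, replace $U_1$ by
$$\{|Z_bS_b^{-1}Z_b^Ty|^2-q\hat\sigma^2\}/n_b=\beta^2s^2+O_p(N^{-1/2}).$$
Since $D=s^2+O_p(n_a^{-1/2})$, condition (A) holds with $1/n_a$ in place of $\bar f$. By (3), the threshold $\theta=e\asymp n_a^{-1/2}$ with fallback $0$ gives error $O_p(n_a^{-1/2})$. Thus any fixed $\kappa>1$ halves the exponent in this regime.

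## 6. Summary and discussion

We have found the minimax rate of linear TSIV estimation with heterogeneous samples, for all sample sizes, numbers of instruments and instrument strengths $r\le1$. Three conclusions follow.

1. The two samples are not interchangeable. A large exposure sample protects the parametric rate against many instruments more effectively than a large outcome sample does.
2. When the exposure sample is small, the hardest effects in our construction are small but nonzero, of size $\max(n_a/N,f)^{1/2}$. The rate is attained by switching between a reverse and a forward ratio.
3. Even slight heterogeneity can change the rate. Informally, the data measure $\beta\gamma^T\Sigma_a\gamma$, $\beta^2\gamma^T\Sigma_b\gamma$ and $\gamma^T\Sigma_a\Sigma_b^{-1}\Sigma_a\gamma$ best. These determine $\beta$ when $\Sigma_a=\Sigma_b$. Otherwise a change in $\beta$ can be offset in all three by changing $\gamma$ and the variance of the instruments along $\gamma$, as in (14).

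The results have limits. They give rates, with no claim about sharp constants or limiting distributions. The upper bound assumes Gaussian instruments when $q>c_1N$, whereas the fixed-$q$ result of Zhao et al. (2019) needs only moment conditions. The estimators use individual-level data, and the switching rule uses the strength bound $r$. We have not studied their numerical performance.

## References

Angrist, J. D., Imbens, G. W. and Krueger, A. B. (1999). Jackknife instrumental variables estimation. *J. Appl. Econometrics* 14, 57–67.

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *J. Amer. Statist. Assoc.* 87, 328–336.

Chamberlain, G. and Imbens, G. (2004). Random effects estimators with many instrumental variables. *Econometrica* 72, 295–306.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces I*, 317–366.

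Dicker, L. H. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101, 269–284.

Gamazon, E. R. et al. (2015). A gene-based association method for mapping traits using reference transcriptome data. *Nature Genetics* 47, 1091–1098.

Graham, E., Carone, M. and Rotnitzky, A. (2024). Towards a unified theory for semiparametric data fusion with individual-level data. arXiv:2409.09973.

Inoue, A. and Solon, G. (2010). Two-sample instrumental variables estimators. *Rev. Econ. Stat.* 92, 557–561.

Kasenally, F., Guan, R. and Windmeijer, F. (2026). Two-sample IV: efficient estimation, overidentification testing, weak-instrument tests and inference. arXiv:2606.20240.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

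Matsushita, Y., Okamoto, Y. and Otsu, T. Two-sample instrumental variable regression with many instruments. Working paper.

Meckes, E. S. (2019). *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press.

Rao, C. R. (1971). Estimation of variance and covariance components: MINQUE theory. *J. Multivariate Anal.* 1, 257–275.

Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24, 3683–3710.

Ye, T., Shao, J. and Kang, H. (2021). Debiased inverse-variance weighted estimator in two-sample summary-data Mendelian randomization. *Ann. Statist.* 49, 2079–2100.

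Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243.

Zhao, Q., Wang, J., Hemani, G., Bowden, J. and Small, D. S. (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. *Ann. Statist.* 48, 1742–1769.

Zhao, Q., Wang, J., Spiller, W., Bowden, J. and Small, D. S. (2019). Two-sample instrumental variable analyses using heterogeneous samples. *Statist. Sci.* 34, 317–333.
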